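\documentclass[aps,pra,reprint]{revtex4-1}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\hat{\mathbb{I}}}

\begin{document}
\title{The strong converse holds for classical communication over photon-capped Gaussian and finite-dimensional quantum broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the exponential strong converse for the unassisted transmission of classical messages from one sender to any finite number of receivers.
It holds for every memoryless bosonic Gaussian channel with a cap on the total number of input photons, and for every memoryless finite-dimensional quantum channel.
The codewords may be entangled, and the channel need not be degraded.
Under a constraint on the mean photon number, where the strong converse fails, we express the rates achievable with any fixed error probability in terms of the capacity region.
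For the thermal-loss channel with private messages, the recent proof of the entropy photon-number inequality makes the threshold explicit.
Our method turns a code with a small success probability into a reliable code with slightly shorter messages and slightly more photons.
The same method shows that, for every finite-dimensional channel, the passage from $p\to q$ norms to constrained minimum output entropies commutes with the limit of many channel uses.
\end{abstract}

\maketitle

\section{Introduction}
An optical transmitter often serves several receivers at once.
Such a link is a quantum broadcast channel \cite{yard,savov}, and the rates at which all the messages can be decoded reliably form its capacity region.
For lossy and amplifying bosonic links, the optimality of Gaussian encodings reduces to the constrained minimum output entropy (CMOE) problem, which asks for the smallest output entropy compatible with a given input entropy \cite{gse,guha,qi}.
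De Palma, Trevisan and Giovannetti solved this problem for one-mode phase-covariant Gaussian channels by taking a limit of $p\to q$ norms \cite{dtg}.
The multimode inequality for attenuators follows from the entropy photon-number inequality, proved for finite-energy states in a recent preprint \cite{epni}; see also \cite{bm}.

These entropy bounds give only a weak converse: outside the capacity region the error probability cannot tend to zero.
They do not exclude that a sender who tolerates errors can reach higher rates.
The strong converse excludes it, by stating that the success probability tends to zero.
It is known for classical degraded broadcast channels \cite{agk}, for the classical scalar Gaussian broadcast channel \cite{fong,liu}, and for degraded broadcast channels with classical input and quantum outputs \cite{cdr}.
In all these cases each codeword produces a product state over the channel uses.
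For bosonic channels with a single receiver, strong converses under a limit on the photon number follow from the minimum output R\'enyi entropies \cite{ww,bardhan}.
We know of no earlier strong converse for a bosonic broadcast channel with entangled codewords.

In this Letter we prove the exponential strong converse for classical messages over every Gaussian broadcast channel with a photon cap, and over every finite-dimensional quantum broadcast channel (Theorem \ref{thm:sc}).
Each message may be addressed to any subset of the receivers.
We allow neither feedback nor preshared entanglement.
The proof does not need a formula for the capacity region, which is unknown for most of these channels.
Under a mean photon constraint, we show that tolerating an error probability $\epsilon$ is equivalent to dividing the energy by $1-\epsilon$ (Theorem \ref{thm:mean}).
For the thermal-loss channel we obtain, using Ref.~\cite{epni}, an explicit threshold and an exponent that is uniform in the losses and in the noise (Theorem \ref{thm:loss}).
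Finally, we show that the technique of Ref.~\cite{dtg} can be reversed, uniformly in the number of uses, for every finite-dimensional channel (Theorem \ref{thm:pq}).

Our proof improves the code itself.
We approximate the projector onto the range of the dilation of the channel by a superposition of product unitaries, and we blur each decoder with its own factor.
One new codeword then passes the blurred tests of all the receivers at once.
Several ingredients are borrowed.
Blowing up decoding sets goes back to Ref.~\cite{agk}, and strong converses were related to the modification of network codes in Ref.~\cite{kosut}.
Approximating a projector by a polynomial is the method of the area laws \cite{aklv}, and our polynomial adapts those of Refs.~\cite{bcwz,sherstov}.
Strong converses for finite-dimensional channels with one receiver, including a blowing-up lemma based on polynomial approximation, were announced in 2026 \cite{ct,bt}.
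We claim no novelty for that case and do not use those results.
Our choice among several codewords follows the covering idea of Marton \cite{marton}.

We first define the channels and the codes, and then prove the theorems.
The approximation of the projector is built in Appendix \ref{app}.

\section{Quantum broadcast channels}
A bosonic mode has ladder operator $\hat a$ and displacement operators $\hat D(\alpha)=\exp(\alpha\hat a^\dag-\bar\alpha\hat a)$.
For $0<y<1$ we have \cite{cahill}
\begin{equation}\label{eq:cg}
y^{\hat a^\dag\hat a}=\frac{2}{1+y}\int\hat D(\alpha)\,\mathrm{d}\mu_y(\alpha)\;,
\end{equation}
where $\mu_y$ is the centered isotropic Gaussian probability measure with second moment $2(1-y)/(1+y)$.
A thermal state with mean photon number $x$ has entropy
\begin{equation}
g(x)=(x+1)\ln(x+1)-x\ln x\;.
\end{equation}
The attenuator $\mathcal E_{\eta,N_{\rm th}}$ combines its input with a thermal state of mean photon number $N_{\rm th}$ on a beamsplitter of transmissivity $\eta$.

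A broadcast channel with $k$ receivers is given by an isometry
\begin{equation}
\hat V:\mathcal H_A\to\mathcal H_0\otimes\mathcal H_1\otimes\dots\otimes\mathcal H_k\;.
\end{equation}
Receiver $j\ge1$ holds $\mathcal H_j$, and $\mathcal H_0$ is the environment.
We consider two classes of channels, and assign a \emph{size} $\nu$ to each channel.

The channel is \emph{Gaussian} if $\hat V|\psi\rangle=\hat U(|\psi\rangle\otimes|0\rangle)$, where $|0\rangle$ is the vacuum of some ancillary modes and $\hat U$ is a Gaussian unitary.
The output modes are distributed among the factors $\mathcal H_j$.
Every Gaussian channel on finitely many modes has such a dilation \cite{caruso}.
The size $\nu$ is the total number of modes of $\hat U$.
We denote by $\hat N$ the total photon number of the input, and by $\hat\Pi_E$ the projector onto $\hat N\le E$.

The channel is \emph{finite-dimensional} if $\hat V=\hat V_1^{\otimes n}$, where the full output space of $\hat V_1$, including the environment, has finite dimension $\nu_1$.
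The size is $\nu=n\nu_1$.
In this case there is no photon constraint, and we set $\hat\Pi_E=\id$.
In both classes, $n$ uses of a channel of size $\nu_1$ have size $n\nu_1$.

The sender has $s$ independent uniform messages $m=(m_1,\dots,m_s)$, and $m_i$ takes $M_i$ values.
Receiver $j$ must decode $m^{(j)}=(m_i)_{i\in\mathcal I_j}$, where the sets $\mathcal I_j$ are fixed and cover $\{1,\dots,s\}$.
A \emph{code} consists of input states $\hat\rho_m$ and of a measurement $\{\hat Q_j(x)\}_x$ for each receiver.
Its success probability $P$ is the average over $m$ of $\Tr[\hat T_m\hat\rho_m]$, where
\begin{equation}
\hat T_m=\hat V^\dag\Big(\id\otimes\bigotimes_{j=1}^k\hat Q_j\big(m^{(j)}\big)\Big)\hat V\;.
\end{equation}
The code has \emph{cap} $E$ if every $\hat\rho_m$ is supported on $\hat\Pi_E$.
For $n$ uses, its rates are $R_i=\frac1n\ln M_i$.

Fix $N>0$.
A vector $R\ge0$ is achievable if there are codes for $n=1,2,\dots$ uses with cap $nN$, success probability tending to one, and $\liminf\frac1n\ln M_i\ge R_i$ for all $i$.
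The capacity region $\mathcal C(N)$ is the closure of the set of achievable vectors.
Sending the vacuum in a fraction of the uses gives
\begin{equation}\label{eq:share}
\frac{N}{N'}\,\mathcal C(N')\subseteq\mathcal C(N)\;,\qquad N'\ge N\;.
\end{equation}
In finite dimension the region does not depend on $N$.

\section{Strong converse}
We denote by $C_0$, $C_1$ and $C$ universal constants, with $C\ge C_1\ge1$.
For $1\le L\le\nu$ and $E\ge0$ we put
\begin{equation}\label{eq:par}
\delta=e^{-\lceil L\rceil}\;,\qquad E'=E+(E+\nu)\sqrt{L/\nu}\;.
\end{equation}
We begin by blurring the tests of the receivers.

\begin{lem}[blowing up product tests]\label{lem:blow}
Consider a Gaussian or finite-dimensional broadcast channel of size $\nu$, and let $1\le L\le\nu$ and $E\ge0$.
There exist a number $e^{-C_1\sqrt{\nu L}}\le\tau\le1$, mixtures of unitary conjugations $\mathcal M_j$ on $\mathcal H_j$, and an input operator $\hat G$ with
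\begin{equation}\label{eq:G}
\delta\,\hat\Pi_E\le\hat G\le\hat\Pi_{E'}\;,
\end{equation}
equal to $\id$ in finite dimension, with the following property.
Let $\hat Q=\id\otimes\hat Q_1\otimes\dots\otimes\hat Q_k$ with $0\le\hat Q_j\le\id$, and let $\hat\Lambda_j$ be the spectral projector onto $\mathcal M_j(\hat Q_j)\ge\tau$.
Then for every $j$
\begin{equation}\label{eq:blow}
\big\|(\id-\hat\Lambda_j)\,\hat V\hat G\hat V^\dag\,\hat Q\big\|\le2\delta^2\;.
\end{equation}
\begin{proof}
Put $\Gamma=e^{C_0\sqrt{\nu L}}$.
Lemma \ref{lem:app} of Appendix \ref{app} provides $\hat G$ and an operator
\begin{equation}\label{eq:K}
\hat K=\Gamma_0\int\hat W\,\mathrm d\mu\;,\qquad\hat W=\hat W_0\otimes\dots\otimes\hat W_k\;,
\end{equation}
with $\|\hat K-\hat V\hat G\hat V^\dag\|\le\delta^2$.
Here $0\le\Gamma_0\le\Gamma$, and $\mu$ is a probability measure on product unitaries.
We define
\begin{equation}
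\mathcal M_j(\hat Z)=\int\hat W_j\hat Z\hat W_j^\dag\,\mathrm d\mu\;,\qquad\tau=\frac{\delta^4}{\Gamma^2}\;.
\end{equation}
The bound on $\tau$ follows from $\lceil L\rceil\le2\sqrt{\nu L}$.

Let $\chi$ be a unit vector of the full output space with $\hat\Lambda_j\chi=0$.
Since $\hat Q^2\le\hat Q_j$, the Cauchy--Schwarz inequality gives
\begin{align}
\|\hat Q\hat K^\dag\chi\|&\le\Gamma\int\langle\chi|\hat W_j\hat Q_j\hat W_j^\dag|\chi\rangle^{\frac12}\,\mathrm d\mu\nonumber\\
&\le\Gamma\,\langle\chi|\mathcal M_j(\hat Q_j)|\chi\rangle^{\frac12}\le\Gamma\sqrt\tau=\delta^2\;.
\end{align}
Hence $\|(\id-\hat\Lambda_j)\hat K\hat Q\|\le\delta^2$, and \eqref{eq:blow} follows.
\end{proof}
\end{lem}

The maps $\mathcal M_j$ do not depend on the tests, so they send measurements to measurements.
We use this to repair an entire code.

\begin{thm}[from unreliable to reliable codes]\label{thm:amp}
Consider a Gaussian or finite-dimensional broadcast channel of size $\nu$, and a code with cap $E$, message sizes $M_i$ and success probability $P>0$.
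Let $0<\epsilon<1$, and assume that
\begin{equation}\label{eq:L}
L:=\ln\frac{10\,k\,2^s}{\epsilon P}\le\nu\;.
\end{equation}
Then the same channel has a code with success probability at least $1-\epsilon$, with the cap $E'$ of \eqref{eq:par}, and with message sizes
\begin{equation}\label{eq:sizes}
\ln M_i'\ge\ln M_i-C\sqrt{\nu L}\;.
\end{equation}
\begin{proof}
We apply Lemma \ref{lem:blow}, and denote by $\hat\Lambda_j(x)$ the projector associated with $\hat Q_j(x)$.
We have $\tau\hat\Lambda_j(x)\le\mathcal M_j(\hat Q_j(x))$, and $\mathcal M_j$ is unital.
Therefore
\begin{equation}\label{eq:list}
\sum_x\hat\Lambda_j(x)\le\frac{\id}{\tau}\;.
\end{equation}

We first replace the codewords.
Call $m$ \emph{good} if $\Tr[\hat T_m\hat\rho_m]\ge P/2$.
At least a fraction $P/2$ of the tuples is good.
The operator $\hat G^{1/2}\hat T_m\hat G^{1/2}$ has finite rank.
For good $m$, \eqref{eq:G} shows that its largest eigenvalue satisfies
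\begin{equation}
\zeta=\big\|\hat T_m^{\frac12}\hat G\hat T_m^{\frac12}\big\|\ge\delta\,\big\|\hat\Pi_E\hat T_m\hat\Pi_E\big\|\ge\frac{\delta P}{2}\;.
\end{equation}
Applying $\hat G^{1/2}$ to a corresponding eigenvector and normalizing, we get a unit vector $\psi_m$ with $\hat G\hat T_m\psi_m=\zeta\psi_m$.
It is supported on $\hat\Pi_{E'}$.
If $\hat Q$ is the product test for $m$, then
\begin{equation}
\hat V\psi_m=\zeta^{-1}\,\hat V\hat G\hat V^\dag\,\hat Q\,\hat V\psi_m\;.
\end{equation}
Thus \eqref{eq:blow} gives, simultaneously for all the receivers,
\begin{equation}\label{eq:miss}
\big\|\big(\id-\hat\Lambda_j(m^{(j)})\big)\hat V\psi_m\big\|\le\frac{4\delta}{P}\;.
\end{equation}

We now select a smaller codebook.
Put
\begin{equation}
b=\left\lceil\frac1\delta\right\rceil,\quad\alpha=\frac{\delta^2\tau}{b}\;,\quad M_i'=\max\{1,\lfloor\alpha M_i\rfloor\}\;.
\end{equation}
We have $M_i'\ge\alpha M_i/2\ge\delta^3\tau M_i/4$, which gives \eqref{eq:sizes}.
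For each $i$, each new message $u_i\in\{1,\dots,M_i'\}$ and each $t\in\{1,\dots,b\}$, draw an old message $f_i(u_i,t)$, independently and uniformly.
Write $f(u,t)=(f_i(u_i,t))_{i=1}^s$.
To transmit $u$, the sender takes the first $t$ for which $f(u,t)$ is good and sends $\psi_{f(u,t)}$.
If there is no such $t$, she sends any state that respects the cap, and we count an error.
This happens with probability at most
\begin{equation}\label{eq:e1}
(1-P/2)^b\le\frac{2\delta}{P}\;.
\end{equation}

For each candidate $v=(v_i)_{i\in\mathcal I_j}$, receiver $j$ forms
\begin{equation}
\hat Z(v)=\sum_{t=1}^b\hat\Lambda_j\big((f_i(v_i,t))_{i\in\mathcal I_j}\big)\;,\quad
\hat S(v)=\frac{\hat Z(v)}{\hat Z(v)+\delta}\;,
\end{equation}
and performs the square-root measurement of the operators $0\le\hat S(v)\le\id$.
Let $\hat\omega$ be the state that he receives.
By the Hayashi--Nagaoka inequality \cite{hn}, his error probability is at most
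\begin{equation}\label{eq:hn}
2\Tr\big[\hat\omega\,(\id-\hat S(u^{(j)}))\big]+4\sum_{v\ne u^{(j)}}\Tr\big[\hat\omega\,\hat S(v)\big]\;.
\end{equation}
Suppose that $\psi_m$ was sent.
Then $\hat Z(u^{(j)})\ge\hat\Lambda_j(m^{(j)})$.
The function $z\mapsto z/(z+\delta)$ is operator monotone, so $\hat S(u^{(j)})\ge\hat\Lambda_j(m^{(j)})/(1+\delta)$.
By \eqref{eq:miss}, the first term of \eqref{eq:hn} is at most $2\delta+32\delta^2/P^2$.

For the second term we use $\hat S(v)\le\hat Z(v)/\delta$.
Let $\mathcal J\ne\emptyset$ be the set of indices where $v$ differs from $u^{(j)}$.
For $i\in\mathcal J$ we have $M_i'\ge2$, and hence $M_i'\le\alpha M_i$.
The variables $f_l(u_l,\cdot)$, $l=1,\dots,s$, determine $\hat\omega$ and the arguments of $\hat\Lambda_j$ outside $\mathcal J$.
The variables $f_i(v_i,t)$, $i\in\mathcal J$, are independent of them.
Averaging over the latter with \eqref{eq:list} gives
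\begin{equation}
\mathbb E\Tr\big[\hat\omega\,\hat Z(v)\big]\le\frac b\tau\prod_{i\in\mathcal J}\frac1{M_i}\;.
\end{equation}
The sum over all $v$ with a given $\mathcal J$ is then at most $b\,\alpha^{|\mathcal J|}/\tau\le\delta^2$.
Therefore the second term of \eqref{eq:hn} has expectation at most $4\cdot2^s\delta$.

The measurements of different receivers commute, so we can add their error probabilities to \eqref{eq:e1}.
Since $\delta\le\epsilon P/(10\,k\,2^s)$, the expected total error is at most
\begin{equation}
\frac{2\delta}{P}+k\left(2\delta+\frac{32\,\delta^2}{P^2}+4\cdot2^s\delta\right)\le\epsilon\;.
\end{equation}
Some realization of $f$ then gives the required code.
\end{proof}
\end{thm}

In the Gaussian case the loss in \eqref{eq:sizes} depends neither on the energy nor on the parameters of $\hat U$.
In finite dimension its order $\sqrt n$ at fixed $P$ and $\epsilon$ cannot be improved, because of the second-order asymptotics of classical channels \cite{ppv}.
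We now apply Theorem \ref{thm:amp} to many repetitions of one code.

\begin{thm}[exponential strong converse]\label{thm:sc}
Consider a Gaussian or finite-dimensional broadcast channel of size $\nu_1$, and let $N>0$.
Take any code for $n\ge1$ uses with cap $nN$ and rates $R$, and let $\Delta$ be the distance of $R$ from $\mathcal C(N)$ in the maximum norm.
Then its success probability satisfies
\begin{equation}\label{eq:sc}
P\le\exp\left(-n\,\nu_1\min\left\{1,\frac{\Delta^2}{\kappa^2}\right\}\right)\;.
\end{equation}
Here $\kappa=C\nu_1$ in finite dimension, while in the Gaussian case
\begin{equation}
\kappa=C\nu_1+\left(1+\frac{\nu_1}{N}\right)\max_iR_i\;.
\end{equation}
\begin{proof}
We can assume $P>e^{-n\nu_1}$.
Take any $0<\gamma<1$ such that $P>e^{-n\nu_1\gamma^2}$.
For $n'$ uses, repeat the code $\lfloor n'/n\rfloor$ times with independent messages, and fill the remaining uses with the vacuum (with any state in finite dimension).
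The resulting code has cap $n'N$ and success probability at least $P^{n'/n}$, and its rates tend to $R$.

We apply Theorem \ref{thm:amp} to it with $\nu=n'\nu_1$ and $\epsilon=1/n'$.
For all large $n'$ we have $L\le\gamma^2\nu$.
It follows that
\begin{equation}\label{eq:key}
(R-C\nu_1\gamma)_+\in\mathcal C(N')\;,\qquad N'=N+\gamma\,(N+\nu_1)\;,
\end{equation}
where the subtraction and the positive part act on each component.
In finite dimension this gives $\Delta\le\kappa\gamma$.
In the Gaussian case the same bound follows from \eqref{eq:share}, since $1-N/N'\le\gamma\,(1+\nu_1/N)$.
Taking the infimum over the admissible $\gamma$ gives \eqref{eq:sc}.
\end{proof}
\end{thm}

If only the mean photon number is constrained, the strong converse fails already with one receiver \cite{ww}: the sender can stay silent with some probability and spend the saved energy otherwise.
No strategy does better than this one.

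\begin{thm}[mean photon constraint]\label{thm:mean}
Consider a Gaussian broadcast channel, and let $N>0$ and $0\le\epsilon<1$.
Allow the codes for $n$ uses whose mean photon number, averaged over the messages, is at most $nN$, and require $\liminf_nP\ge1-\epsilon$.
Then the closure of the set of achievable rates is $\mathcal C(N/(1-\epsilon))$.
\begin{proof}
To achieve these rates, take reliable codes with cap $nN/(1-\epsilon)$ and replace each codeword by the vacuum with probability $\epsilon$.

Conversely, let $R$ be achievable and fix $N''>N/(1-\epsilon)$.
Project each codeword onto $\hat\Pi_{nN''}$ and normalize it, using the vacuum if the projection vanishes.
Let $P''$ be the new success probability.
By Markov's inequality, the discarded parts have average weight at most $N/N''$.
The triangle inequality for the Hilbert--Schmidt norm of $\hat T_m^{1/2}\hat\rho_m^{1/2}$, in quadratic mean over $m$, gives
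\begin{equation}
\sqrt P\le\sqrt{P''}+\sqrt{N/N''}\;.
\end{equation}
Hence $P''$ stays bounded away from zero.
For every $0<\gamma<1$ and all large $n$, \eqref{eq:key} then holds for these codes with $N''$ in place of $N$.
We let $n\to\infty$, apply \eqref{eq:share}, and let $\gamma\to0$ and $N''\to N/(1-\epsilon)$.
This gives $R\in\mathcal C(N/(1-\epsilon))$.
\end{proof}
\end{thm}

The case $\epsilon=0$ shows that the cap and the mean constraint define the same capacity region.
So far we have used no Gaussian optimality result.
To locate the threshold of a lossy link, we need the following special case of the entropy photon-number inequality.

\begin{thm}[multimode CMOE inequality for attenuators \cite{epni}]\label{thm:cmoe}
For every $n$-mode state $\hat\rho$ with finite mean photon number, every $0\le\eta\le1$ and every $N_{\rm th}\ge0$, the von Neumann entropy $S$ satisfies
\begin{equation}
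\frac1nS\big(\mathcal E_{\eta,N_{\rm th}}^{\otimes n}(\hat\rho)\big)\ge h\left(\frac{S(\hat\rho)}{n}\right)\;,
\end{equation}
where $h(z)=g\big(\eta\,g^{-1}(z)+(1-\eta)N_{\rm th}\big)$.
\end{thm}

The \emph{thermal-loss} broadcast channel mixes one input mode with $k$ thermal modes of mean photon number $N_{\rm th}$ in a passive network.
Receiver $j$ gets one output mode and sees the channel $\mathcal E_{\eta_j,N_{\rm th}}$, where $\eta_1\ge\dots\ge\eta_k>0$ and $\sum_j\eta_j\le1$.
After purifying the thermal modes, the size is $\nu_1=2k+1$.
We take private messages, $\mathcal I_j=\{j\}$.
Put $g_j(x)=g(\eta_jx+(1-\eta_j)N_{\rm th})$, and let $\mathcal R(N)$ be the set of the vectors $R\ge0$ such that
\begin{equation}\label{eq:region}
R_j\le g_j(x_j)-g_j(x_{j-1})\;,\qquad j=1,\dots,k\;,
\end{equation}
for some $0=x_0\le x_1\le\dots\le x_k\le N$.
These are the rates achieved by superposition coding with coherent states \cite{gse,guha}.

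\begin{thm}[strong converse for the thermal-loss channel]\label{thm:loss}
For the thermal-loss broadcast channel with private messages, every code for $n$ uses with cap $nN$ satisfies \eqref{eq:sc}, where $\Delta$ is the distance of its rates from $\mathcal R(N)$ and
\begin{equation}
\nu_1=2k+1\;,\qquad\kappa=C\nu_1+1+\frac{\nu_1}{N}\;.
\end{equation}
\begin{proof}
We first recall the argument of Refs.~\cite{gse,guha} that derives $\mathcal C(N')\subseteq\mathcal R(N')$ from Theorem \ref{thm:cmoe}.

The function $h$ is convex.
Indeed, let $\phi(x)=-g'(x)/g''(x)=x(x+1)\ln(1+1/x)$.
This function increases, while $\phi(x)/x$ decreases.
With $c=(1-\eta)N_{\rm th}$ we then have $\phi(\eta x+c)\ge\eta\,\phi(x)$.
This says that $h'(g(x))=\eta\,g'(\eta x+c)/g'(x)$ is nondecreasing.

Take a code with cap $nN'$ and error probability $\epsilon$, and let $B_j$ be the system of receiver $j$.
Define $x_j$ by
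\begin{equation}
S(B_j|m_{j+1},\dots,m_k)=n\,g_j(x_j)\;.
\end{equation}
Theorem \ref{thm:cmoe} gives $x_j\ge0$, and the energy bound gives $x_k\le N'$.
For $j\ge2$, the state of $B_j$ is obtained from that of $B_{j-1}$ by attenuation with transmissivity $\eta_j/\eta_{j-1}$ and the same $N_{\rm th}$.
Theorem \ref{thm:cmoe} and the convexity of $h$ give
\begin{equation}
S(B_j|m_j,\dots,m_k)\ge n\,g_j(x_{j-1})\;.
\end{equation}
This also holds for $j=1$, with $x_0=0$.
Conditioning reduces the entropy, so $x_{j-1}\le x_j$.
The inequalities of Fano and Holevo then give
\begin{equation}
(1-\epsilon)\ln M_j-\ln2\le n\,\big(g_j(x_j)-g_j(x_{j-1})\big)\;.
\end{equation}
The inclusion follows by compactness.

Next, $0\le x\,g_j'(x)\le1$.
Multiplying all the $x_j$ by $N/N'$ therefore lowers each bound in \eqref{eq:region} by at most $\ln(N'/N)$.
With $N'$ as in \eqref{eq:key}, we get
\begin{equation}
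\Delta\le C\nu_1\gamma+\ln\frac{N'}{N}\le\kappa\gamma\;,
\end{equation}
and we conclude as in Theorem \ref{thm:sc}.
\end{proof}
\end{thm}

We finally return to the link between norms and entropies.
Let $\Phi$ be a finite-dimensional channel with one receiver and size $\nu_1$.
For $\lambda>0$, the Legendre transform of its $n$-use CMOE is
\begin{equation}
F_n(\lambda)=\min_{\hat\rho}\left[S\big(\Phi^{\otimes n}(\hat\rho)\big)-\lambda S(\hat\rho)\right]\;.
\end{equation}
For $0<a<\min\{1,1/\lambda\}$, define $p$ and $q$ by $1/p=1-\lambda a$ and $1/q=1-a$, and put
\begin{align}
F_n(\lambda,a)&=-\frac1a\ln\max_{\hat\rho}\frac{\|\Phi^{\otimes n}(\hat\rho)\|_q}{\|\hat\rho\|_p}\nonumber\\
&=\min_{\hat\rho}\left[S_q\big(\Phi^{\otimes n}(\hat\rho)\big)-\lambda S_p(\hat\rho)\right]\;,\label{eq:Fa}
\end{align}
where $\|\cdot\|_p$ is the Schatten norm and $S_p$ the R\'enyi entropy.
The technique of Ref.~\cite{dtg} lets $p,q\to1$ at fixed $n$.
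Both sequences are subadditive in $n$, and in general they are not additive \cite{hastings}.
Let $F_\infty(\lambda)$ and $F_\infty(\lambda,a)$ be their limits after division by $n$.

\begin{thm}[$p\to q$ norms from constrained output entropies]\label{thm:pq}
For every finite-dimensional channel of size $\nu_1$, and for $\lambda$ and $a$ as above,
\begin{equation}
0\le F_\infty(\lambda)-F_\infty(\lambda,a)\le\frac{(C+\lambda)^2}{4}\,\nu_1\,a\;.
\end{equation}
In particular, the limits $a\to0$ and $n\to\infty$ commute.
\begin{proof}
For the first inequality, fix an $n$-use input $\hat\rho$, and let $\hat\rho_l$ be the normalized restriction of $\hat\rho^{\otimes l}$ to its typical subspace.
Then $S_p(\hat\rho_l)\ge l\,S(\hat\rho)-o(l)$.
By $S_q\le S$ and the Fannes inequality, its output has $S_q\le l\,S(\Phi^{\otimes n}(\hat\rho))+o(l)$.
Hence $F_\infty(\lambda,a)\le F_n(\lambda)/n$.

For the second inequality, we write the maximum in \eqref{eq:Fa} as that of $\Tr[\hat Y\Phi^{\otimes n}(\hat X)]$ over $\hat X,\hat Y\ge0$ with $\|\hat X\|_p=\|\hat Y\|_{1/a}=1$.
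Let $x_1\ge x_2\ge\dots$ be the eigenvalues of $\hat X$, so that $x_l\le l^{-1/p}$.
We have $\hat X=\sum_l(x_l-x_{l+1})\hat X_l$ with projectors $\hat X_l$ of rank $l$, and
\begin{equation}
\sum_l(x_l-x_{l+1})\,l^{\frac1p}\le\sum_lx_l\,l^{\frac1p-1}\le1+n\ln\nu_1\;.
\end{equation}
The same holds for $\hat Y$.
Up to a factor $(1+n\ln\nu_1)^2$, the maximum is thus attained by multiples of two projectors $\hat X'$ and $\hat Q$, of ranks $r_1$ and $r_2$.
Put $\hat T=\hat V^\dag\hat Q\hat V$, and define $\ell\ge0$ by $\Tr[\hat X'\hat T]=r_1e^{-\ell}$.
Then
\begin{equation}\label{eq:low}
F_n(\lambda,a)\ge\ln r_2-\lambda\ln r_1+\frac\ell a-O(\ln n)\;.
\end{equation}

Let $\nu=n\nu_1$, $n\ge2$ and $L=\ell+\ln(4n)$.
We claim that
\begin{equation}\label{eq:up}
F_n(\lambda)\le\ln r_2-\lambda\ln r_1+(C+\lambda)\sqrt{\nu L}+\ln(2\nu_1)\;.
\end{equation}
For $L>\nu$ this holds because $F_n(\lambda)$ and $\ln r_1$ are at most $\nu$.
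For $L\le\nu$ we apply Lemma \ref{lem:blow} to $\hat Q$, and get a projector with $\Tr\hat\Lambda\le r_2/\tau$.
The spectral subspace where $\hat T\ge e^{-\ell}/2$ has dimension at least $r_1e^{-\ell}/2$.
Each of its unit vectors is $\psi=\hat T\chi$ with $\|\chi\|\le2e^\ell$, so \eqref{eq:blow} gives $\|(\id-\hat\Lambda)\hat V\psi\|\le4\delta^2e^\ell\le1/n$.
The maximally mixed state of this subspace has entropy at least $\ln r_1-L$.
Its output has weight at most $1/n^2$ outside $\hat\Lambda$, and hence entropy at most $\ln(r_2/\tau)+\ln(2\nu_1)$.
This proves \eqref{eq:up}.

We combine \eqref{eq:low} and \eqref{eq:up} with
\begin{equation}
(C+\lambda)\sqrt{\nu L}-\frac La\le\frac{(C+\lambda)^2}{4}\,\nu\,a\;,
\end{equation}
divide by $n$, and let $n\to\infty$.
\end{proof}
\end{thm}

\section{Conclusions}
We have shown that the capacity region is a sharp threshold for unassisted classical communication over all photon-capped Gaussian and all finite-dimensional memoryless quantum broadcast channels.
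Beyond it, the success probability decays exponentially, whatever the entanglement of the codewords.
Together with Ref.~\cite{epni}, this shows that coherent-state superposition coding is optimal for private messages on the thermal-loss channel at every error level.

Our results do not compute the capacity region of a general broadcast channel, and we have not found the optimal exponent.
They are also limited to one sender, because the new codewords of Theorem \ref{thm:amp} could entangle the inputs of separate senders.
Extending the method to networks with several senders remains open.

\appendix
\section{}\label{app}
We say that an operator on the full output space has \emph{weight} at most $\Gamma$ if it has the form \eqref{eq:K} with $\Gamma_0\le\Gamma$.
Phases can be absorbed in the unitaries.
Hence the weight is subadditive, submultiplicative and absolutely homogeneous.

\begin{lem}\label{lem:app}
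Consider a Gaussian or finite-dimensional broadcast channel of size $\nu$, and let $1\le L\le\nu$ and $E\ge0$.
There exist an operator $\hat G$ satisfying \eqref{eq:G}, equal to $\id$ in finite dimension, and an operator $\hat K$ of weight at most $e^{C_0\sqrt{\nu L}}$, such that $\|\hat K-\hat V\hat G\hat V^\dag\|\le\delta^2$.
\begin{proof}
We first find an operator $\hat J\ge0$ with integer spectrum, whose kernel is the range of $\hat V$, and such that $\hat Y=e^{-\hat J/\nu}$ has weight at most $e$.
Put $y=e^{-1/\nu}$.

In the Gaussian case, $\hat J$ is the photon number of the ancillary modes, conjugated by $\hat U$.
Conjugation by $\hat U$ maps each displacement to a phase times a displacement, and the latter is a product of one-mode unitaries.
By \eqref{eq:cg}, the weight of $\hat Y$ is at most
\begin{equation}\label{eq:wY}
\left(\frac{2}{1+y}\right)^\nu\le y^{-\nu/2}\le e\;.
\end{equation}

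In finite dimension, $\hat J$ is the sum over the $n$ uses of $\id-\hat V_1\hat V_1^\dag$.
We expand $\hat V_1\hat V_1^\dag$ in the $\nu_1^2$ products of discrete Weyl operators.
The squared moduli of the coefficients sum to at most one, so the weight is at most $\nu_1$.
Then $\hat Y=(y\,\id+(1-y)\hat V_1\hat V_1^\dag)^{\otimes n}$ has weight at most $(1+\nu_1/\nu)^n\le e$.

We next bound the weight of a polynomial.
Let $f$ have degree $d$, with $|f|\le1$ on $[0,1]$.
Its expansion in the shifted Chebyshev polynomials $T_l(2z-1)$ has coefficients of modulus at most $2$.
The monomial coefficients of $T_l(2z-1)$ alternate in sign, so their moduli sum to $T_l(3)\le6^l$.
The moduli of the monomial coefficients of $f$ then sum to at most $2\sum_{l\le d}6^l\le e^{2d+1}$.
Thus, if $\hat Z$ has weight at most $e$,
\begin{equation}\label{eq:wf}
f(\hat Z)\text{ has weight at most }e^{3d+1}\;.
\end{equation}

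We now approximate the projector onto the kernel of $\hat J$.
Let $r=\lceil L\rceil$.
For $l=1,\dots,r$ put
\begin{equation}
d_l=\left\lceil\frac{1}{\sqrt{1-y^l}}\right\rceil,\quad a_l=\frac{1-\cos\frac{\pi}{2d_l}}{1-y^l}\le\frac{\pi^2}{8}<2\;.
\end{equation}
The polynomial $f_l(z)=T_{d_l}(1-a_l(1-z))$ has modulus at most one on $[0,1]$, and satisfies $f_l(1)=1$ and $f_l(y^l)=0$.
With $d_0=\lceil3\sqrt{\nu r}\rceil$, also put
\begin{equation}
f_0(z)=\frac{T_{d_0}(z/y^r)}{T_{d_0}(1/y^r)}\;.
\end{equation}
Again $|f_0|\le1$ on $[0,1]$ and $f_0(1)=1$.
Since $1/y^r=e^{r/\nu}\ge\cosh\sqrt{2r/\nu}$, for $0\le z\le y^r$ we have
\begin{equation}
|f_0(z)|\le\frac{1}{\cosh\big(d_0\sqrt{2r/\nu}\big)}\le2e^{-4r}\le\delta^2\;.
\end{equation}
The product $f=f_0f_1\cdots f_r$ then satisfies
\begin{equation}\label{eq:proj}
f(1)=1\;,\qquad|f(y^l)|\le\delta^2\quad\text{for }l=1,2,\dots\;.
\end{equation}
From $1/(1-y^l)\le1+\nu/l$ we get $d_l\le2+\sqrt{\nu/l}$.
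Hence the degree of $f$ is at most $5\sqrt{\nu r}+3r\le14\sqrt{\nu L}$.
In finite dimension, the claim follows from \eqref{eq:wf} and \eqref{eq:proj} with $\hat K=f(\hat Y)$.

In the Gaussian case we must also control the photon number.
Let
\begin{equation}
\hat x=e^{-\hat N/(E+\nu)}\;,\qquad\hat X=\hat U(\hat x\otimes\id)\hat U^\dag\;.
\end{equation}
As in \eqref{eq:wY}, $\hat X$ has weight at most $e$.
Put $\gamma=\sqrt{L/\nu}\le1$ and $z_0=e^{-E/(E+\nu)}\ge1/e$.
We have $\hat x\ge z_0$ where $\hat N\le E$, and $\hat x\le z_0e^{-\gamma}$ where $\hat N>E'$.
These two thresholds differ by at least $\gamma/6$.

Consider the function that equals $0.05$ below $z_0e^{-\gamma}$, equals $0.95$ above $z_0$, and is linear in between.
Its Lipschitz constant is at most $6/\gamma$.
Jackson's theorem states that a function with Lipschitz constant $A$ on $[0,1]$ is within $O(A/d)$ of a polynomial of degree $d$ in the uniform norm \cite{rivlin}.
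Hence there is a polynomial $w$ of degree $O(1/\gamma)$ with $0\le w\le1$ on $[0,1]$, with $w\ge0.9$ on $[z_0,1]$, and with $w\le0.1$ on $[0,z_0e^{-\gamma}]$.
We set
\begin{equation}
\hat G=w(\hat x)^r\,\hat\Pi_{E'}\;,\qquad\hat K=w(\hat X)^r\,f(\hat Y)\;.
\end{equation}
Since $0.9^r\ge\delta$, \eqref{eq:G} holds.
The polynomial $w^r$ has degree $O(r/\gamma)=O(\sqrt{\nu L})$, so \eqref{eq:wf} gives the required weight of $\hat K$.

Finally, $\hat U^\dag(\hat K-\hat V\hat G\hat V^\dag)\hat U$ is diagonal in the Fock basis.
If the ancillary modes contain a photon, its entry has modulus at most $\delta^2$ by \eqref{eq:proj}.
Otherwise the entry vanishes for $\hat N\le E'$, and is at most $0.1^r\le\delta^2$ for $\hat N>E'$.
\end{proof}
\end{lem}

\begin{thebibliography}{99}
\bibitem{yard} J. Yard, P. Hayden, and I. Devetak, IEEE Trans. Inf. Theory \textbf{57}, 7147 (2011).
\bibitem{savov} I. Savov and M. M. Wilde, IEEE Trans. Inf. Theory \textbf{61}, 7017 (2015).
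\bibitem{gse} S. Guha, J. H. Shapiro, and B. I. Erkmen, Phys. Rev. A \textbf{76}, 032303 (2007).
\bibitem{guha} S. Guha, \emph{Multiple-user quantum information theory for optical communication channels}, Ph.D. thesis, MIT (2008).
\bibitem{qi} H. Qi and M. M. Wilde, Phys. Rev. A \textbf{95}, 012339 (2017).
\bibitem{dtg} G. De Palma, D. Trevisan, and V. Giovannetti, Phys. Rev. Lett. \textbf{118}, 160503 (2017).
\bibitem{epni} OpenAI, \emph{The entropy photon-number inequality}, preprint, github.com/openai/math (2026).
\bibitem{bm} S. Beigi and H. Mehrabi, arXiv:2610.28902.
\bibitem{agk} R. Ahlswede, P. G\'acs, and J. K\"orner, Z. Wahrsch. Verw. Gebiete \textbf{34}, 157 (1976).
\bibitem{fong} S. L. Fong and V. Y. F. Tan, IEEE Trans. Inf. Theory \textbf{63}, 7737 (2017).
\bibitem{liu} J. Liu, R. van Handel, and S. Verd\'u, \emph{Second-order converses via reverse hypercontractivity}, Math. Stat. Learn. \textbf{2}, 103 (2019).
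\bibitem{cdr} H.-C. Cheng, N. Datta, and C. Rouz\'e, IEEE Trans. Inf. Theory \textbf{67}, 2269 (2021).
\bibitem{ww} M. M. Wilde and A. Winter, Probl. Inf. Transm. \textbf{50}, 117 (2014).
\bibitem{bardhan} B. R. Bardhan, R. Garc\'ia-Patr\'on, M. M. Wilde, and A. Winter, IEEE Trans. Inf. Theory \textbf{61}, 1842 (2015).
\bibitem{kosut} O. Kosut and J. Kliewer, IEEE Trans. Inf. Theory \textbf{65}, 3315 (2019).
\bibitem{aklv} I. Arad, A. Kitaev, Z. Landau, and U. Vazirani, arXiv:1301.1162.
\bibitem{bcwz} H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, in \emph{Proc. 40th IEEE FOCS} (1999), p. 358.
\bibitem{sherstov} A. A. Sherstov, \emph{Algorithmic polynomials}, in \emph{Proc. 50th ACM STOC} (2018).
\bibitem{ct} H.-C. Cheng and M. Tomamichel, \emph{No information transmission through quantum channels above capacity}, preprint (2026); cited from memory.
\bibitem{bt} S. Beigi and M. Tomamichel, \emph{Strong converse for quantum capacity via a fully quantum blowing-up lemma}, preprint (2026); cited from memory.
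\bibitem{marton} K. Marton, IEEE Trans. Inf. Theory \textbf{25}, 306 (1979).
\bibitem{cahill} K. E. Cahill and R. J. Glauber, Phys. Rev. \textbf{177}, 1857 (1969).
\bibitem{caruso} F. Caruso, J. Eisert, V. Giovannetti, and A. S. Holevo, New J. Phys. \textbf{10}, 083030 (2008).
\bibitem{hn} M. Hayashi and H. Nagaoka, IEEE Trans. Inf. Theory \textbf{49}, 1753 (2003).
\bibitem{ppv} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, IEEE Trans. Inf. Theory \textbf{56}, 2307 (2010).
\bibitem{hastings} M. B. Hastings, Nat. Phys. \textbf{5}, 255 (2009).
\bibitem{rivlin} T. J. Rivlin, \emph{An Introduction to the Approximation of Functions} (Dover, 1981).
\end{thebibliography}
\end{document}
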